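# Loop Tails Determine the Smoothness of Stochastic Variational Inference for Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic variational inference fits a guide program to a model by stochastic gradient descent on a KL divergence. Lee, Yu, Rival and Yang gave checkable conditions under which this objective is continuously differentiable and its score estimator is unbiased. Their conditions require a mean-field normal guide over finitely many random variables, and they left unbounded loops open. We determine what such loops permit. Take any guide whose steps are smooth and sensitive to the parameter, and any non-integer $\nu>0$. We prove that the objective has Hölder smoothness $\nu$ for all models of linear cost if and only if the number of steps has tail $O(n^{-1-\nu/2})$, locally uniformly in the parameter. Above the tail exponent $3/2$, the estimator is unbiased and bounded runs of the algorithm approach stationarity, even when the variance is infinite. At $3/2$, a short program with finite expected running time has a nowhere differentiable objective, and the algorithm diverges almost surely. We also give a criterion for unbiasedness that contains the original conditions and covers dependent and heavy-tailed guides.

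## 1 Introduction

A probabilistic program may decide at run time how many random variables to draw. Probabilistic grammars and nonparametric models depend on this freedom. Stochastic variational inference (SVI) can be run on such programs without modification, but its justification does not carry over so easily.

The justification we start from is Theorem 5.1 of Lee, Yu, Rival and Yang [2020]. It says that the KL objective is continuously differentiable, and the score estimator unbiased, under six requirements. R1 asks for matching supports and R2 for a differentiable guide density. R3 and R4 ask the objective to be finite and continuously differentiable. R5 and R6 allow two exchanges of gradient and integral.

The last four requirements are close to the conclusion, so the substance lies in discharging them. Section 6 of that paper does so for mean-field normal guides with a fixed finite set of random variables. Its authors name two harder cases: unboundedly many random variables, and distributions without finite entropy or moments. For the first they suggest techniques for proving finite expected execution time.

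We treat both cases, and find that finite expected time is not enough. The smoothness of the objective is governed by the tail of the number $T$ of sampling steps. Our contributions are these:

- We prove an equivalence, at every non-integer order $\nu$, between smoothness $\nu$ of the objective and the tail bound $O(n^{-1-\nu/2})$ for $T$. The converse direction holds for every guide in the class, whatever its stopping rule. A single model attains the predicted smoothness at all parameters at once (Theorem 4.1).
- We prove convergence of SVI for every tail exponent above $3/2$ (Theorem 4.2). At and below $3/2$, we exhibit almost sure divergence for every batch size and every non-summable sequence of learning rates (Proposition 2.1).
- We discharge R3–R6 under conditions that strictly contain those of Lee et al. and allow loops, dependent draws and infinite entropy (Theorem 5.1).

All proofs are in the appendices.

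## 2 Variational Inference for Loops by Example

### 2.1 The score estimator

Let $p$ be the unnormalised density of a model and $q_\theta$ the density of a guide. Write $Q_\theta$ and $\mathbb E_\theta$ for probability and expectation under the guide, and put
$$
L_\theta=\log\frac{q_\theta}{p},\qquad S_\theta=\nabla\log q_\theta,\qquad G_\theta=S_\theta L_\theta,\qquad J(\theta)=\mathbb E_\theta L_\theta .
$$
All derivatives are in $\theta$. The KL divergence from the guide to the posterior equals $J$ plus a constant, and $G_\theta$ is the score estimator. SVI iterates
$$
\theta_{t+1}=\theta_t-\eta_t\widehat G_t, \tag{1}
$$
where the $\eta_t>0$ are deterministic and $\widehat G_t$ averages $G_{\theta_t}$ over a fixed number of fresh, independent runs of the guide.

We call the model-guide pair **valid** if $L_\theta$ and $G_\theta$ are integrable, $J$ is $C^1$, and $\nabla J(\theta)=\mathbb E_\theta G_\theta$ for all $\theta$. This is the conclusion of the theorem of Lee et al.

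### 2.2 A loop with three regimes

Fix $s>1$ and consider the following guide. Here `flip` compares a fresh standard normal sample with a constant threshold, so as to succeed with the stated probability.

```
N := 1;  while (flip(4^(-s))) { N := 4*N };
y := 0;  for i = 1..N { y := y + sample_norm("x_i", θ, 1) }
```

The model runs the same code with $0$ in place of $\theta$. It then observes the value $0$ from a normal distribution with mean $2\sqrt N\cos\big(y/(2\sqrt N)\big)$ and variance $1$. The supports match, and $q_\theta$ is analytic in $\theta$. Also $Q_\theta(N\ge4^j)=4^{-sj}$, so the expected running time is finite.

**Proposition 2.1.** *For this pair,*
$$
J(\theta)=\mathrm{const}+\frac{\mathbb E N}{2}\,\theta^2+\frac{1-4^{-s}}{\sqrt e}\sum_{j\ge0}4^{j(1-s)}\cos(2^j\theta).
$$

*(a) If $s\le3/2$, then $J$ is nowhere differentiable. Moreover, whenever $\sum_t\eta_t=\infty$, the iterates (1) are almost surely unbounded.*

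*(b) If $s\le2$, then on no open interval of parameters does $|\partial_\theta(q_\theta L_\theta)|$ have an integrable bound independent of $\theta$.*

Our theorems show that the pair is valid for every $s>3/2$. So there are three regimes. Up to $3/2$, no gradient exists to be estimated. For $3/2<s\le2$, the estimator is correct, although the usual dominated-convergence test fails. That test can succeed only for $s>2$.

The formula suggests the general picture. A run of $n$ steps contributes about $n$ to $L_\theta$, and it distinguishes parameters that are $n^{-1/2}$ apart. Such runs can therefore add to $J$ a ripple of height $n\,Q_\theta(T\approx n)$ and wavelength $n^{-1/2}$.

## 3 Guides with Unboundedly Many Random Variables

### 3.1 Steps and traces

Let $\Theta\subseteq\mathbb R^d$ be open and let $(X,\lambda)$ be a $\sigma$-finite measure space. Give the finite sequences over $X$ the measure $\rho=\bigoplus_n\lambda^{\otimes n}$.

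A guide has a measurable set $R$ of non-empty *complete traces*, none a proper prefix of another. A *history* is a sequence with no prefix in $R$, itself included. At a history $h$, the guide draws the next value from a probability density $k_\theta(x\mid h)$, measurable in $(h,x)$. For $r=(x_1,\dots,x_T)\in R$, put $h_n=(x_1,\dots,x_{n-1})$ and
$$
q_\theta(r)=\prod_{n\le T}k_\theta(x_n\mid h_n).
$$

This describes programs whose control flow depends on $\theta$ only through sampled values. A step may be one sample statement or a block of them. We write $\mathbb E_\theta[\,\cdot\mid h]$ for integration over $x$ against $k_\theta(x\mid h)$.

### 3.2 Assumption

We assume the following throughout.

- For each $(h,x)$, the map $\theta\mapsto k_\theta(x\mid h)$ is either identically zero, or positive and $C^1$. Hence $\Omega=\{r\in R:q_\theta(r)>0\}$ does not depend on $\theta$.
- The guide terminates almost surely: $\int_\Omega q_\theta\,d\rho=1$ for all $\theta$.
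- The model density $p$ is positive and integrable on $\Omega$.

These give R1 and R2. We put $\xi_\theta(h,x)=\nabla\log k_\theta(x\mid h)$, so that $S_\theta=\sum_{n\le T}\xi_\theta(h_n,x_n)$. Derivatives of $\log k_\theta$ are taken to be zero where $k_\theta=0$.

### 3.3 Regular pairs

A *step cost* is a family of measurable functions $\ell_\theta(h,x)\ge0$ with
$$
|L_\theta(r)|\le\sum_{n\le T}\ell_\theta(h_n,x_n)\qquad(r\in\Omega).
$$

A pair is **regular** if $k_\theta$ is $C^\infty$ in $\theta$ and it has a step cost such that
$$
\sup_{\theta\in K,\,h}\mathbb E_\theta\big[\,|\partial^\alpha\log k_\theta|^a+\ell_\theta^{\,a}\;\big|\;h\big]<\infty
$$
for every compact $K\subset\Theta$, multi-index $\alpha\ne0$ and $a\ge1$. The bound on $\ell_\theta$ is what we mean by a model of linear cost. The guide is **sensitive** if, for every such $K$,
$$
\inf_{\theta\in K,\,h}\mathbb E_\theta\big[(\partial_1\log k_\theta)^2\mid h\big]>0 .
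$$

Neither definition restricts the stopping rule. For instance, let each step be normal, with mean and log-scale computed by a smooth network from bounded features of the history. Let the model draw the same variables and make boundedly many normal observations per step, with bounded data, means and log-scales. This pair is regular. It is sensitive if $\theta_1$ is the output bias of the mean. The pair of §2.2 is regular and sensitive, with $T=N$, once the flips are grouped with the first draw.

A **reweighting** of $p$ is a model $p_\varphi=p\,e^{-T\varphi}$, where $\varphi:\Omega\to[0,\infty)$ is bounded and measurable. Up to a constant factor, it adds one observation of $0$ from a unit-variance normal with mean $\sqrt{2T\varphi}$. Reweighting preserves regularity. We write $J_\varphi$ for the resulting objective, and call it finite when its integrand is absolutely integrable for all $\theta$.

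## 4 Stochastic Variational Inference with Loops

### 4.1 Smoothness and unbiasedness

Say that **Tail**$(s)$ holds if $\sup_{\theta\in K}Q_\theta(T>n)=O(n^{-s})$ for every compact $K\subset\Theta$.

For $\nu>0$ and $m=\lceil\nu\rceil$, let $\mathrm{Lip}(\nu)$ consist of the $C^{m-1}$ functions whose derivatives of order $m-1$ are locally Hölder with exponent $\nu-m+1$. Thus $\mathrm{Lip}(1)$ means locally Lipschitz, and $\mathrm{Lip}(2)$ means having a locally Lipschitz gradient. Define the local exponents
$$
s(\theta)=\sup\{s:\text{Tail}(s)\text{ holds near }\theta\},\qquad
\nu_\varphi(\theta)=\sup\{\nu:J_\varphi\in\mathrm{Lip}(\nu)\text{ near }\theta\}.
$$
Finally, put $G^\alpha_\theta=\partial^\alpha\big(q_\theta(L_\theta-1)\big)/q_\theta$. For $|\alpha|=1$ these are the components of the score estimator. For larger $|\alpha|$ they are its higher-order analogues.

**Theorem 4.1.** *Consider a regular pair, and let $\nu>0$.*

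*(a) Suppose that $\nu$ is not an integer and that* Tail$(1+\nu/2)$ *holds. Then $J$ is finite, $J\in\mathrm{Lip}(\nu)$, and*
$$
\partial^\alpha J(\theta)=\mathbb E_\theta G_\theta^\alpha\qquad(0<|\alpha|<\nu),
$$
*with absolutely convergent expectations. In particular, the pair is valid if $\nu>1$. The same holds for every reweighting.*

*(b) Suppose that the guide is sensitive, and that $J_\varphi$ is finite and in $\mathrm{Lip}(\nu)$ for every reweighting. Then* Tail$(1+\nu/2)$ *holds. Here $\nu$ may be an integer.*

*(c) Suppose that the guide is sensitive and $s(\theta)>1$ for all $\theta$. Then $\nu_\varphi(\theta)\ge2s(\theta)-2$ for all $\varphi$ and $\theta$, and there is one reweighting with*
$$
\nu_\varphi(\theta)=2s(\theta)-2\qquad\text{for all }\theta\in\Theta .
$$

So every regular pair with a sensitive guide faces the same threshold. If Tail$(s)$ holds for some $s>3/2$, all its reweightings are valid. If Tail$(3/2)$ fails, one further observation can produce an objective that is not finite and locally Lipschitz. No change of estimator repairs that. Part (a) cannot be extended to $\nu=1$: at $s=3/2$ the objective in Proposition 2.1 is nowhere differentiable, hence not locally Lipschitz.

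### 4.2 Convergence

Standard convergence theorems for stochastic gradient descent assume a Lipschitz gradient and finite variance. By Theorem 4.1(b), the first assumption can be guaranteed only under Tail$(2)$. In §2.2 the second fails for all $s\le3$ (Appendix D). Neither is needed.

**Theorem 4.2.** *Consider a regular pair with $\Theta=\mathbb R^d$ that satisfies* Tail$(s)$ *for some $s>3/2$. Let $1<\gamma<\min(2,2s/3)$, and suppose that $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^\gamma<\infty$.*

*Then, almost surely on the event that the iterates (1) are bounded, $J(\theta_t)$ converges and $\nabla J(\theta_t)\to0$. If the set $\{J\le J(\theta_1)+1\}$ is bounded, this event has probability at least $1-C\sum_t\eta_t^\gamma$, where $C$ does not depend on the learning rates.*

The schedule $\eta_t=\eta/t$ is allowed for every $s>3/2$. In §2.2 the sublevel sets of $J$ are bounded. So for that pair, SVI with small $\eta$ approaches stationarity with probability close to one when $s>3/2$, and diverges with probability one when $s\le3/2$.

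## 5 Conditions for Guides of Limited Smoothness

Regularity asks for all derivatives and all moments, with bounds independent of the history. Validity needs much less. We call variables $Y_\theta$ *uniformly integrable on $K$* if $\sup_{\theta\in K}\mathbb E_\theta[|Y_\theta|;|Y_\theta|>M]\to0$ as $M\to\infty$.

**Theorem 5.1.** *Let $a,b>1$ with $1/a+1/b=1$, let $b'>b$, and put $a'=\max(a,2)$. Suppose that for every closed ball $K\subset\Theta$ there are a step cost $\ell_\theta$ and measurable functions $w,c\ge0$ of the history such that:*

- *(C1) $\mathbb E_\theta[|\xi_\theta|^{a'}\mid h]\le w(h)^{a'}$ for all $\theta\in K$ and all $h$;*
- *(C2) $\mathbb E_\theta[\ell_\theta^{\,b'}\mid h]\le c(h)^{b'}$ for all $\theta\in K$ and all $h$;*
- *(C3) with $V=\sum_{n\le T}w(h_n)^2$ and $W=\sum_{n\le T}c(h_n)$, we have $\sup_K\mathbb E_\theta V^{a/2}<\infty$, and $W^b$ is uniformly integrable on $K$.*

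*Then R3–R6 hold and the pair is valid.*

**Example 5.2 (Loops).** Take $a=3$, $b=3/2$ and constant $w,c$. Then (C3) says that $T^{3/2}$ is locally uniformly integrable. This moment cannot be lowered. If $N$ in §2.2 is given any law independent of $\theta$, then $\mathbb E_\theta|G_\theta|<\infty$ forces $\mathbb EN^{3/2}<\infty$ (Appendix D).

**Example 5.3 (The conditions of Lee et al.).** In their §6, the support splits into finitely many measurable pieces, each in a Euclidean space. On each piece, $q_\theta$ is a product of normal densities whose means and scales are $C^1$ functions of $\theta$. The model is a product of normal densities whose means are at most $e^{C(1+|r|)}$ in size, and whose log-scales are at most $C(1+|r|)$ in size. Locally uniformly in $\theta$, therefore,
$$
|S_\theta|\le C(1+|r|^2),\qquad |L_\theta|\le e^{C(1+|r|)},\qquad q_\theta\le Ce^{-|r|^2/C}.
$$
So all moments of $S_\theta$ and $L_\theta$ are locally bounded. Treat the whole guide as one step, and apply Theorem 5.1 with $a=b=2$, $b'=3$ and $\ell_\theta=|L_\theta|$. Their condition asks for $C^1$ dependence on each coordinate separately. Under that reading, applying the theorem along coordinate lines gives R3–R6 as they state them.

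**Example 5.4 (No entropy and no moments).** Let $f(x)\propto(e+x^2)^{-1/2}\log^{-2}(e+x^2)$. This density has infinite entropy and no moment of positive order, but $(\log f)'$ is bounded. Let the guide draw from $f(x-\theta)$ and the model from $f(x)$, with a common stopping rule and bounded log-likelihoods per step. Then (C1) and (C2) hold with constant $w,c$. The pair is valid whenever $T^{3/2}$ is locally uniformly integrable.

The conditions on $T$ are targets for existing runtime analyses, such as that of Wang, Hoffmann and Reps [2021], provided the bounds are locally uniform in $\theta$. By Markov's inequality, a locally uniform bound on $\mathbb E_\theta T^s$ gives Tail$(s)$. For $s>3/2$ it also gives uniform integrability of $T^{3/2}$.

## 6 Related Work, Conclusion and Limitation

**Related work.** The problem and the requirements R1–R6 are from Lee et al. [2020]. Lee, Rival and Yang [2023] analyse smoothness of densities over a finite set of names, and leave a regularity condition for unbiasedness to be discharged separately. ADEV [Lew et al. 2023] generates verification conditions based on dominated convergence. Khajwal et al. [2023] enforce integrability by types in a language without recursion. Loops remain future work in Karwowski et al. [2026], and unbounded recursion is a stated limitation of Arya et al. [2026]. Mak et al. [2021] show that almost surely terminating programs have almost everywhere differentiable densities. Proposition 2.1 shows that the objective need not inherit this property.

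The closest analytic results concern costs of Markov chains up to a random horizon. As Rhee and Glynn [2017] report, Glynn and L'Ecuyer [1995] need exponential moments of the horizon, and Heidergott and Vázquez-Abad [2006] need at least the second moment. Rhee and Glynn use two Lyapunov functions instead, which also handle discounting. For undiscounted unit costs and recorded $\mathcal N(\theta,1)$ steps, their first function bounds the expected remaining time. Their second bounds a constant multiple of the sum of the first along the run, so their conditions again force $\mathbb ET^2<\infty$. These works give sufficient conditions. We know of no earlier converse like Theorem 4.1(b), and no earlier formula like that in Theorem 4.1(c).

For bounded payoffs, sequential analysis gives differentiability under finite expected time [Novikov and Novikov 2010]. The principle that a stopped martingale has size $\sqrt T$ goes back to Burkholder and Gundy [1970]. Wang, Herbert and Gao [2023] find non-differentiable objectives in policy optimisation, caused by chaotic dynamics.

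Our proofs adapt several classical ideas. The martingale estimates are Burkholder's [1973]. The dyadic summation comes from Bernstein's inverse approximation theorem, and the multiplication of Hellinger affinities from Kakutani [1948]. The descent argument follows the pattern of Bertsekas and Tsitsiklis [2000].

**Conclusion.** For regular pairs with sensitive guides, a tail exponent $s$ yields smoothness $2s-2$ and, for the worst model, no more. A verifier for SVI should therefore aim at a runtime moment above $3/2$. Such a bound supports both unbiasedness and convergence.

**Limitation.** We do not treat supports or control flow that depend directly on $\theta$. The converse needs a sensitive guide and concerns the worst measurable reweighting; a particular model may be smoother. At integer $\nu$ we have no equivalence. Theorem 4.2 gives stationarity on bounded runs, not convergence to a local minimum. We have not implemented an analyser.

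## References

- G. Arya, M. Huot, M. Schauer, A. K. Lew, F. A. Saad. 2026. GradInf: Gradient estimation as probabilistic inference. arXiv:2607.07840.
- D. P. Bertsekas, J. N. Tsitsiklis. 2000. Gradient convergence in gradient methods with errors. *SIAM J. Optim.* 10.
- D. L. Burkholder. 1973. Distribution function inequalities for martingales. *Ann. Probab.* 1.
- D. L. Burkholder, R. F. Gundy. 1970. Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.* 124.
- P. W. Glynn, P. L'Ecuyer. 1995. Likelihood ratio gradient estimation for stochastic recursions. *Adv. Appl. Probab.* 27.
- G. H. Hardy. 1916. Weierstrass's non-differentiable function. *Trans. AMS* 17.
- B. Heidergott, F. Vázquez-Abad. 2006. Measure-valued differentiation for random horizon problems. *Markov Process. Related Fields* 12.
- S. Kakutani. 1948. On equivalence of infinite product measures. *Ann. Math.* 49.
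- J. Karwowski, F. Nielsen, S. Staton. 2026. Compositional information geometry of probabilistic programs. arXiv:2610.17886.
- B. Khajwal, C.-H. L. Ong, D. Wagner. 2023. Fast and correct gradient-based optimisation for probabilistic programming via smoothing. *ESOP*.
- W. Lee, X. Rival, H. Yang. 2023. Smoothness analysis for probabilistic programs with application to optimised variational inference. *POPL*.
- W. Lee, H. Yu, X. Rival, H. Yang. 2020. Towards verified stochastic variational inference for probabilistic programs. *POPL*. arXiv:1907.08827.
- A. K. Lew, M. Huot, S. Staton, V. K. Mansinghka. 2023. ADEV: Sound automatic differentiation of expected values of probabilistic programs. *POPL*.
- C. Mak, C.-H. L. Ong, H. Paquet, D. Wagner. 2021. Densities of almost surely terminating probabilistic programs are differentiable almost everywhere. *ESOP*.
- A. Novikov, P. Novikov. 2010. Locally most powerful sequential tests of a simple hypothesis vs. one-sided alternatives for independent observations. arXiv:1004.4391.
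- C.-H. Rhee, P. W. Glynn. 2017. Lyapunov conditions for differentiability of Markov chain expectations: the absolutely continuous case. arXiv:1707.03870.
- D. Wang, J. Hoffmann, T. Reps. 2021. Central moment analysis for cost accumulators in probabilistic programs. *PLDI*.
- T. Wang, S. Herbert, S. Gao. 2023. Fractal landscapes in policy optimization. arXiv:2310.15418.

## A Auxiliary Lemmas

Constants $C$ may change from line to line. They may depend on a fixed compact set of parameters, but not on the parameter within it. We use Burkholder's inequality, combined with Doob's: for $a>1$ and martingale differences $D_n$ in $\mathbb R^d$,
$$
\mathbb E\sup_n\Big|\sum_{i\le n}D_i\Big|^a\le C\,\mathbb E\Big(\sum_i|D_i|^2\Big)^{a/2}. \tag{2}
$$
The first two lemmas are standard, and we prove them for completeness.

**Lemma A.1.** *Let $f_\theta$ be probability densities and $g_\theta$ integrable functions on a $\sigma$-finite measure space. Suppose that, pointwise, $g_\theta$ is $C^1$ in $\theta$ and $\nabla g_\theta=f_\theta Y_\theta$, with $f_\theta$ and $Y_\theta$ continuous in $\theta$. If $Y_\theta$ is locally uniformly integrable under $f_\theta$, then $\int g_\theta$ is $C^1$ with gradient $\int f_\theta Y_\theta$.*

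*Proof.* Let $\pi_M$ be the projection onto the ball of radius $M$. The map $\theta\mapsto f_\theta\,\pi_M(Y_\theta)$ is continuous into $L^1$, by Scheffé's lemma and dominated convergence. As $M\to\infty$, these maps converge locally uniformly to $\theta\mapsto\nabla g_\theta$, which is therefore continuous into $L^1$. For small $u$, Fubini's theorem gives
$$
\int g_{\theta+u}-\int g_\theta=\int_0^1u\cdot\Big(\int\nabla g_{\theta+tu}\Big)dt .
$$
The claim follows. ∎

**Lemma A.2.** *Let $\gamma>0$ and $\gamma'=\max(\gamma,1)$. Let $y_n\ge0$ be adapted to a filtration $(\mathcal F_n)$, and let $c_n\ge0$ be predictable, with $\mathbb E[y_n^{\gamma'}\mid\mathcal F_{n-1}]\le c_n^{\gamma'}$. Then $\mathbb E(\sum_ny_n)^\gamma\le C_\gamma\,\mathbb E(\sum_nc_n)^\gamma$.*

*Proof.* Write $Y_n,W_n$ for the partial sums of $y_n,c_n$, and $Y,W$ for the full sums. We may assume $\mathbb EW^\gamma<\infty$.

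Let $\gamma\ge1$. Then each $\mathbb EY_n^\gamma$ is finite. We have $Y_i^\gamma-Y_{i-1}^\gamma\le C(Y_{i-1}^{\gamma-1}y_i+y_i^\gamma)$. Conditioning, summing and using $\sum c_i^\gamma\le W^\gamma$ gives
$$
\mathbb EY_n^\gamma\le C\,\mathbb E[Y_n^{\gamma-1}W]+C\,\mathbb EW^\gamma\le\tfrac12\mathbb EY_n^\gamma+C\,\mathbb EW^\gamma ,
$$
by Young's inequality. Rearrange and let $n\to\infty$.

Let $\gamma<1$ and $u>0$. The events $\{W_n\le u\}$ are predictable, so $\mathbb E\sum_ny_n1_{W_n\le u}\le\mathbb E[W\wedge u]$. On $\{W\le u\}$ the sum on the left equals $Y$. Hence
$$
\mathbb E[Y\wedge u]\le\mathbb E[W\wedge u]+u\Pr(W>u)\le2\,\mathbb E[W\wedge u].
$$
Now integrate against $u^{\gamma-2}du$, using $\int_0^\infty(y\wedge u)u^{\gamma-2}du=y^\gamma/(\gamma(1-\gamma))$. ∎

**Lemma A.3.** *Suppose that (C1) holds on a ball $K$ for some $a>1$. For $\theta$ in the interior of $K$ and $n\le\infty$,*
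$$
\mathbb E_\theta\Big|\sum_{i\le T\wedge n}\xi_\theta(h_i,x_i)\Big|^a\le C\,\mathbb E_\theta\Big(\sum_{i\le T\wedge n}w(h_i)^2\Big)^{a/2}.
$$

*Proof.* Fix $h$. By (C1), $\xi_\theta(h,\cdot)$ has bounded second moments on $K$. Lemma A.1 with $f_\theta=g_\theta=k_\theta(\cdot\mid h)$ gives $\mathbb E_\theta[\xi_\theta\mid h]=\nabla1=0$.

We may assume that the right-hand side is finite. The event $\{i\le T\}$ is determined by the first $i-1$ draws, so the terms $1_{i\le T\wedge n}\,\xi_\theta(h_i,x_i)$ are integrable martingale differences. Apply (2), and then Lemma A.2 to their squared norms with $\gamma=a/2$. ∎

## B Proofs of Theorems in §4

### B.1 Proof of Theorem 4.1(a)

Reweightings are regular, so it suffices to treat $p$. Put $s=1+\nu/2$, and let $\theta$ range over the interior of a closed ball $K\subset\Theta$. For $j\ge0$, put $n=2^j$ and $\Omega_j=\{n\le T<2n\}$. The tail bound gives
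$$
Q_\theta(\Omega_j)\le Cn^{-s},\qquad \mathbb E_\theta(T\wedge2n)^u\le Cn^{u-s}\quad(u>s).
$$

On $\Omega_j$, a sum over all steps equals the same sum stopped at $T\wedge2n$. Let $a>2s$. Regularity lets us apply Lemmas A.3 and A.2 to the stopped sums, with constant bounds per step. We obtain, for $\beta\neq0$,
$$
\mathbb E_\theta[|S_\theta|^a;\Omega_j]\le Cn^{a/2-s},\qquad
\mathbb E_\theta\big[|\partial^\beta\log q_\theta|^a+|L_\theta-1|^a;\Omega_j\big]\le Cn^{a-s}.
$$

Consider the normalised variables $(L_\theta-1)/n$ and $n^{-|\beta|/2}\partial^\beta\log q_\theta$ for $\beta\ne0$. Each such variable $Y$ satisfies $\mathbb E_\theta[|Y|^a;\Omega_j]\le Cn^{-s}$. This follows from the first bound when $|\beta|=1$, and from the second in the other cases. For $a\ge l$ we have $|Y_1\cdots Y_l|\le1+\sum_i|Y_i|^a$. Therefore every product of normalised variables satisfies
$$
\mathbb E_\theta[|Y_1\cdots Y_l|;\Omega_j]\le Cn^{-s}, \tag{3}
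$$
with $C$ independent of $j$.

We have $G^0_\theta=L_\theta-1$ and $G^{\alpha+e_i}_\theta=\partial_iG^\alpha_\theta+G^\alpha_\theta\,\partial_i\log q_\theta$. Also $\partial_iL_\theta=\partial_i\log q_\theta$. By induction, $G_\theta^\alpha$ is a fixed linear combination of terms
$$
(L_\theta-1)^\epsilon\prod_i\partial^{\beta_i}\log q_\theta,\qquad \epsilon\in\{0,1\},\quad\beta_i\neq0,\quad\sum_i\beta_i=\alpha .
$$
So (3) yields
$$
\mathbb E_\theta[|G^\alpha_\theta|;\Omega_j]\le C_\alpha n^{1+|\alpha|/2-s}=C_\alpha2^{j(|\alpha|-\nu)/2}. \tag{4}
$$

For fixed $j$, (3) also bounds the second moment of $G^\alpha_\theta1_{\Omega_j}$ uniformly in $\theta$. Repeated use of Lemma A.1 shows that $J_j(\theta)=\mathbb E_\theta[L_\theta-1;\Omega_j]$ is $C^\infty$, with $\partial^\alpha J_j=\mathbb E_\theta[G_\theta^\alpha;\Omega_j]$.

By (4), the series $J-1=\sum_jJ_j$ and its derivatives of order less than $\nu$ converge absolutely and uniformly. This proves finiteness, continuous differentiability up to those orders, and the formula for $\partial^\alpha J$.

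Finally, let $|\alpha|=\lceil\nu\rceil-1$ and $\delta=\nu-|\alpha|\in(0,1)$. Using (4) at orders $|\alpha|$ and $|\alpha|+1$,
$$
|\partial^\alpha J(\theta)-\partial^\alpha J(\theta')|\le C\sum_j\min\big(2^{-j\delta/2},\;|\theta-\theta'|\,2^{j(1-\delta)/2}\big)\le C|\theta-\theta'|^\delta .
$$
The last step splits the sum where $2^{j/2}=1/|\theta-\theta'|$. ∎

### B.2 Proof of Theorem 4.1(b) and (c)

Let $K\subset\Theta$ be a compact box with non-empty interior. Let $m=\lceil\nu\rceil$, let $e_1$ be the first unit vector, and put $\Delta_tf(\theta)=f(\theta+te_1)-f(\theta)$. Define
$$
[f]_{K,\nu}=\sup\frac{|\Delta_t^mf(\theta)|}{|t|^\nu},\qquad
B(K,\nu)=\sup\frac1{|t|^\nu}\int_\Omega T\,|\Delta_t^mq_\theta|\,d\rho .
$$
Both suprema run over $t\neq0$ and $\theta$ with $\theta,\theta+mte_1\in K$. If $f\in\mathrm{Lip}(\nu)$ near $K$, then $[f]_{K,\nu}<\infty$. Indeed, $\Delta^m_tf$ is an integral of $\Delta_t\partial_1^{m-1}f$ over a cube of volume $|t|^{m-1}$.

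**Lemma B.1.** *For a regular pair with a sensitive guide, $B(K,\nu)<\infty$ implies*
$$
u(n):=\sup_{\theta\in K}Q_\theta(T>n)=O(n^{-1-\nu/2}).
$$

*Proof.* The idea is that long runs separate nearby parameters, so their contributions to $\Delta_t^mq_\theta$ cannot cancel.

*One step.* Let norms be those of $L^2(\lambda)$. We have
$$
\partial_1\sqrt{k_\theta}=\tfrac12\sqrt{k_\theta}\,\partial_1\log k_\theta,\qquad
\partial_1^2\sqrt{k_\theta}=\sqrt{k_\theta}\,\big(\tfrac12\partial_1^2\log k_\theta+\tfrac14(\partial_1\log k_\theta)^2\big).
$$
Uniformly in $h$ and $\theta\in K$, sensitivity bounds the norm of the first expression below, and regularity bounds the norm of the second above. By Taylor's formula and Minkowski's inequality, there are $\kappa,t_0>0$ such that
$$
\int\sqrt{k_\theta k_{\theta'}}\,d\lambda=1-\tfrac12\big\|\sqrt{k_\theta}-\sqrt{k_{\theta'}}\big\|^2\le e^{-\kappa t^2} \tag{5}
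$$
for all $h$, whenever $\theta$ and $\theta'=\theta+te_1$ lie in $K$ and $|t|\le t_0$.

*Many steps.* For a history $h$ of length $j$, let $q^{(j)}_\theta(h)$ be the product of its $j$ step densities. The integral of $q_\theta^{(j)}$ over such histories is $Q_\theta(T>j)$. Let $A_j$ be the integral of $(q^{(j)}_\theta q^{(j)}_{\theta'})^{1/2}$ over them.

Cauchy–Schwarz gives $A_n\le u(n)$. Every history of length $j+1$ extends one of length $j$, so (5) gives $A_{j+1}\le e^{-\kappa t^2}A_j$. Applying Cauchy–Schwarz to the continuations of each history of length $2n$, we get
$$
\int_{T>2n}\sqrt{q_\theta q_{\theta'}}\,d\rho\le A_{2n}\le e^{-\kappa nt^2}u(n). \tag{6}
$$

*A recursion for the tail.* Write $q_i=q_{\theta+ite_1}$. Pointwise,
$$
q_0\le|\Delta_t^mq_\theta|+\sum_{i=1}^m\binom mi\sqrt{q_0q_i}.
$$
This is immediate if $q_i\ge q_0$ for some $i\ge1$. Otherwise $q_i\le\sqrt{q_0q_i}$ for all $i$, and it follows from the triangle inequality. Integrate over $\{T>2n\}$ and use (6). If $m|t|\le t_0$ and $\theta,\theta+mte_1\in K$, this gives
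$$
Q_\theta(T>2n)\le\frac{B(K,\nu)|t|^\nu}{2n}+2^me^{-\kappa nt^2}u(n).
$$

Put $s=1+\nu/2$, and choose $\Lambda>0$ with $2^me^{-\kappa\Lambda^2}\le2^{-s-1}$. Take $t=\pm\Lambda/\sqrt n$. For all $n$ beyond a bound independent of $\theta$, we have $m|t|\le t_0$, and one of the two signs keeps $\theta+mte_1$ in $K$. Hence
$$
u(2n)\le Cn^{-s}+2^{-s-1}u(n).
$$
So $v(n)=n^su(n)$ satisfies $v(2n)\le C+v(n)/2$, and is bounded along the powers of two. Since $u$ is non-increasing, the lemma follows. ∎

*Proof of (b).* Finiteness of the objective for $\varphi=0$ and $\varphi=1$ gives $\mathbb E_\theta T<\infty$. Let $\mathcal B$ be the Banach space of bounded measurable functions on $\Omega$ with the supremum norm. Put $U_\varphi(\theta)=\mathbb E_\theta[T\varphi]$, so that $J_\varphi=J+U_\varphi$ for $\varphi\ge0$.

Every element of $\mathcal B$ is a difference of two non-negative ones. The hypothesis therefore gives $[U_\varphi]_{K,\nu}<\infty$ for all $\varphi\in\mathcal B$. The linear functionals
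$$
\varphi\longmapsto|t|^{-\nu}\Delta_t^mU_\varphi(\theta) \tag{7}
$$
are thus pointwise bounded on $\mathcal B$. Their norms are $|t|^{-\nu}\int T|\Delta^m_tq_\theta|\,d\rho$, each of which is finite. The Banach–Steinhaus theorem gives $B(K,\nu)<\infty$. Apply Lemma B.1, and cover any compact set by finitely many boxes. ∎

*Proof of (c).* Part (a), applied on small neighbourhoods, gives the lower bound and the finiteness of every $J_\varphi$.

Consider a box $K$ with rational corners and a rational $\nu>0$ such that $B(K,\nu)=\infty$. The functionals (7) then have unbounded norms. By the category form of Banach–Steinhaus, $\{\varphi:[U_\varphi]_{K,\nu}<\infty\}$ is a meagre subspace of $\mathcal B$. The set $\{\varphi:[J+U_\varphi]_{K,\nu}<\infty\}$ is empty or a translate of this subspace, so it is meagre too.

There are countably many such pairs $(K,\nu)$. By Baire's theorem, some $\varphi$ with $\|\varphi-1\|_\infty<1$ avoids all these sets. This $\varphi$ is non-negative.

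Now let $0<\nu<\nu_\varphi(\theta)$ be rational. Then $[J_\varphi]_{K,\nu}<\infty$ for some rational box $K$ with $\theta$ in its interior. The choice of $\varphi$ forces $B(K,\nu)<\infty$. Lemma B.1 gives $s(\theta)\ge1+\nu/2$. Hence $\nu_\varphi(\theta)\le2s(\theta)-2$. ∎

### B.3 Proof of Theorem 4.2

Since $1+\gamma/2<1+s/3<s$, Theorem 4.1(a) applies with $\nu=\gamma$. The pair is valid, and on each closed ball
$$
|J(\theta')-J(\theta)-\nabla J(\theta)\cdot(\theta'-\theta)|\le C|\theta'-\theta|^\gamma . \tag{8}
$$
Hölder's inequality and Lemmas A.2 and A.3 give
$$
\mathbb E_\theta|G_\theta|^\gamma\le(\mathbb E_\theta|S_\theta|^{3\gamma})^{1/3}(\mathbb E_\theta|L_\theta|^{3\gamma/2})^{2/3}\le C\,\mathbb E_\theta T^{3\gamma/2}.
$$
This is locally bounded because $3\gamma/2<s$.

Fix a closed ball $K$ containing the initial point $\theta_1$, and let $\tau$ be the first $t$ with $\theta_t\notin K$. Put
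$$
g_t=\nabla J(\theta_t),\qquad D_t=1_{t<\tau}\,\eta_t(\widehat G_t-g_t),\qquad A=\sum_{t<\tau}|\eta_t\widehat G_t|^\gamma,\qquad\sigma=\sum_t\eta_t^\gamma .
$$
Then $\mathbb EA\le C\sigma$, and the $D_t$ are martingale differences with $\sum_t\mathbb E|D_t|^\gamma\le C\sigma$. Since $\gamma\le2$, inequality (2) bounds the $\gamma$-th moments of the maximal partial sums of $\sum D_t$ and $\sum g_t\cdot D_t$ by $C\sigma$. In particular, both series converge almost surely.

If $t<\tau$ and $\theta_{t+1}$ is within distance $1$ of $K$, then (8) gives
$$
J(\theta_{t+1})=J(\theta_t)-\eta_t|g_t|^2-g_t\cdot D_t+O(|\eta_t\widehat G_t|^\gamma). \tag{9}
$$
On $\{\tau=\infty\}$, the last two terms have convergent sums and $J(\theta_t)$ is bounded. Hence $\sum\eta_t|g_t|^2<\infty$, and $J(\theta_t)$ converges.

We show that $g_t\to0$ on this event. Let $\Gamma>0$ bound $|\nabla J|$ on $K$. Given $\varepsilon>0$, choose $\delta>0$ such that $\nabla J$ changes by at most $\varepsilon$ between points of $K$ at distance at most $\delta$. For large $t$, we have $|\sum_{t\le i<j}D_i|\le\delta/2$ for all $j$. If such a $t$ has $|g_t|\ge2\varepsilon$, then $|g_j|\ge\varepsilon$ for every $j\ge t$ with $\sum_{t\le i<j}\eta_i\le\delta/(2\Gamma)$. Since $\sum\eta_i=\infty$, it follows that
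$$
\sum_{j\ge t}\eta_j|g_j|^2\ge\frac{\varepsilon^2\delta}{2\Gamma}.
$$
This can hold for only finitely many $t$, so $g_t\to0$. Letting $K$ increase through a sequence of balls proves the first claim.

For the second claim, let $K$ contain $\{J\le J(\theta_1)+1\}$. By Markov's inequality, the following hold outside an event of probability at most $C\sigma$:

- all partial sums of $\sum g_t\cdot D_t$ are at most $1/2$ in size;
- $A\le1$, and $A$ is small enough that the error terms in (9) total at most $1/2$.

Then every step taken before time $\tau$ has length at most $1$, so (9) applies to it. If $\tau$ were finite, summing (9) would give $J(\theta_\tau)\le J(\theta_1)+1$. That would put $\theta_\tau$ in $K$, a contradiction. ∎

## C Proof of Theorem in §5

Let $\theta$ range over the interior of $K$, and take norms under $Q_\theta$. By Lemma A.3 and (C3), $\|S_\theta\|_a\le C$.

Write $\ell_n=\ell_\theta(h_n,x_n)$ and $c_n=c(h_n)$. For $M>0$,
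$$
|L_\theta|\le MW+\sum_{n\le T}\ell_n1_{\ell_n>Mc_n}.
$$
By (C2), the $n$-th summand has conditional $b$-th moment at most $M^{b-b'}c_n^b$. Lemma A.2 and the bound $\|W\|_b\le C$ give, for every event $A$,
$$
\|L_\theta1_A\|_b\le M\|W1_A\|_b+CM^{1-b'/b}. \tag{10}
$$
Taking $A=\Omega$ shows that $\|L_\theta\|_b\le C$. This proves R3, and Hölder's inequality gives $\mathbb E_\theta|G_\theta|\le C$.

Next take $A=\{|G_\theta|>M'\}$, so that $Q_\theta(A)\le C/M'$. Let $M'\to\infty$ in (10), using the uniform integrability of $W^b$, and then let $M\to\infty$. This shows that
$$
\mathbb E_\theta[|G_\theta|;A]\le\|S_\theta\|_a\|L_\theta1_A\|_b\longrightarrow0
$$
uniformly in $\theta$. So $G_\theta$ is locally uniformly integrable. So is $S_\theta$, being bounded in $L^a$.

Lemma A.1 with $g_\theta=q_\theta$ now gives R6, that is, $\mathbb E_\theta S_\theta=0$. Apply it again with $g_\theta=q_\theta L_\theta$, whose gradient is $q_\theta(G_\theta+S_\theta)$. This gives R4, R5 and $\nabla J=\mathbb E_\theta G_\theta$. ∎

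## D Proof of Proposition in §2

Write $y=N\theta+\sqrt N\zeta$. Under $Q_\theta$, the variable $\zeta$ is standard normal and independent of $N$. The densities of the flips cancel in $L_\theta$, leaving
$$
S_\theta=\sqrt N\zeta,\qquad
L_\theta=\theta\sqrt N\zeta+N\Big(\frac{\theta^2}2+1+\cos(\sqrt N\theta+\zeta)\Big)+\log\sqrt{2\pi}.
$$
We have $\mathbb E\cos(u+\zeta)=e^{-1/2}\cos u$ and $Q_\theta(N=4^j)=(1-4^{-s})4^{-sj}$. The formula for $J$ follows.

*(a)* Hardy [1916] proved that $\sum_ja^j\cos(b^j\theta)$ has no finite derivative at any point if $0<a<1$ and $ab\ge1$. Here $a=4^{1-s}$ and $b=2$, so $ab\ge1$ exactly when $s\le3/2$.

For each choice of sign, consider the event that $1\le\pm\zeta\le8$ and $\cos(\sqrt N\theta+\zeta)\ge0$. The interval $[1,8]$ is longer than $2\pi$. So, given $N$, this event has probability at least some $c_0>0$ independent of $N$ and $\theta$. On it,
$$
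L_\theta\ge N+\tfrac12N\theta^2-8\sqrt N|\theta|\ge N-32 .
$$
Therefore
$$
Q_\theta\big(\pm G_\theta\ge\tfrac12N^{3/2}\;\big|\;N\big)\ge c_0\qquad\text{when }N\ge64. \tag{11}
$$
This holds for any law of $N$ independent of $\theta$, which proves the claim in Example 5.2. It also shows that $\mathbb E_\theta G_\theta^2=\infty$ when $s\le3$.

If $s\le3/2$, then $Q_\theta(N^{3/2}\ge v)\ge1/(8v)$ for $v\ge1$. By (11), there is $c_1>0$ with $Q_\theta(\pm G_\theta>v)\ge c_1\min(1,1/v)$ for both signs, all $\theta$ and all $v>0$.

Let $B$ be the batch size. Condition on the past and on all runs in the current batch but one. Choose the sign to match the sum of the other estimates. For every $M>0$, this gives
$$
\Pr\big(|\theta_{t+1}-\theta_t|>M\;\big|\;\theta_1,\dots,\theta_t\big)\ge c_1\min\Big(1,\frac{\eta_t}{MB}\Big).
$$
These bounds have infinite sum. By Lévy's conditional Borel–Cantelli lemma, almost surely there are infinitely many steps longer than $M$, for every integer $M$. So the iterates are unbounded.

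*(b)* We have $\partial_\theta(q_\theta L_\theta)=q_\theta S_\theta(L_\theta+1)$. Given an open interval $I$, choose a compact interval $I'\subset I\setminus\{0\}$ of positive length. Consider a trace with $N=n$ and sample mean $\bar x=y/n\in I'$.

For large $n$, the parameter $\theta=\bar x+n^{-1/2}$ lies in $I$. At this parameter,
$$
|S_\theta|=\sqrt n,\qquad L_\theta+1\ge\tfrac12n\bar x^2,\qquad q_\theta=e^{-1/2}q_0\,e^{n\bar x^2/2}.
$$
Under $Q_0$ and given $N=n$, the mean $\bar x$ is normal with mean $0$ and variance $1/n$. So the integral of $q_0e^{n\bar x^2/2}$ over these traces is $Q_0(N=n)\,|I'|\sqrt{n/(2\pi)}$.

Any bound valid for all $\theta\in I$ therefore has integral at least a positive multiple of $\sum_{n\ge n_0}n^2Q_0(N=n)$, for some $n_0$. This sum is infinite when $s\le2$. ∎
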